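# Stability Results for Non-Local Traffic Flow on a Bounded Road

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the continuity equation on a road of length $L$ when the velocity is a decreasing function of a weighted average of the density ahead. The upstream and downstream densities are inputs. For every bounded non-increasing kernel, and for inputs that stay away from the maximal density, solutions with the same inputs approach each other exponentially in a vehicle-count distance. Moreover, the equilibrium of any such positive constant inputs, uniform or not, is globally Input-to-State Stable in the logarithmic sup norm.

We then determine, up to constant factors, the worst-case time needed to halve the vehicle-count distance to equilibrium on a long road. Here the speed law is log-concave, and the kernel has compact support and decreases at a positive rate on some interval. The time is of order $L$ if upstream demand and downstream supply differ, $L^2$ if both equal the capacity, and $e^{\kappa L}$, with explicit $\kappa$, if they are equal and below capacity. In the last case, a weak feedback of the total number of vehicles restores the order $L$, which no boundary control can improve.

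## 1. Introduction

Non-local traffic models describe drivers who adapt their speed to the traffic ahead of them. The basic model (see [2]) is

$$\frac{\partial\rho}{\partial t}+\frac{\partial}{\partial x}(\rho v)=0,\qquad v(t,x)=V\left(\int_0^{\infty}\omega(z)\rho(t,x+z)\,dz\right) \tag{1.1}$$

where $\rho$ is the density, $V$ is a decreasing speed law and $\omega$ is a non-increasing kernel.

Karafyllis and Krstic [1] regarded the velocity in the continuity equation as an input. They obtained estimates in a logarithmic norm that resemble Input-to-State Stability (ISS) estimates, but whose coefficients depend on the velocity, and they proposed non-local traffic models as an application. Two obstacles arise when the loop is closed as in (1.1). The gain from $\partial v/\partial x$ grows with the crossing time, so a small-gain argument needs weak coupling. Also, the equilibrium is not uniform unless the two boundary densities coincide.

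Stability of (1.1) has been studied on a ring road [5,6], behind a leading vehicle [7] and for traveling waves on the line [8]. ISS for a velocity that depends only on the total mass was studied in [9]. For a bounded road, well-posedness was treated in [3], and the effect of boundary conditions is named as a research direction in [6]. The closest work is [4], which for the exponential kernel studies the equilibria, and the long-time behavior under specific boundary conditions. We know of no earlier global stability result for the non-uniform equilibria of a bounded road.

In this paper we prove global ISS estimates with velocity-independent coefficients and no small-gain condition (Theorems 2.1 and 2.2). Under additional assumptions on $V$ and $\omega$, we find the exact order of the relaxation time of a long road for every pair of constant boundary densities in $(0,1)$ (Theorem 3.1). This time can be exponentially long, and we show how feedback shortens it (Theorem 3.2).

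The regimes of Theorem 3.1 are those of the boundary-induced phase transitions of driven particle systems [10]; see [11] for mixing times of such systems. Exponentially slow convergence for the viscous Burgers equation was found in [12]. Our proofs use three known ideas: cumulative vehicle counts [13] together with order preservation for non-local Hamilton–Jacobi equations (see, e.g., [14]), Doeblin's minorization argument, and Kruzhkov's two-point maximum principle (see [15]).

Section 2 contains the stability estimates, and Section 3 treats long roads and feedback. All proofs are in Section 4. Section 5 lists what remains open.

**Notation.**

* $u[t]$ is the profile $x\mapsto u(t,x)$. Subscripts $t,x,y$ denote partial derivatives, and $\operatorname{osc}u=\max u-\min u$.
* $X$ is the set of $\rho\in L^\infty(0,L)$ with $0\le\rho\le1$. It is a complete metric space, of diameter $L$, under the *vehicle-count distance*
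$$d(\rho,\tilde\rho)=\max_{0\le x\le y\le L}\left|\int_x^y(\rho-\tilde\rho)\,dz\right|.$$
* $c,C$ are positive constants that may change from line to line, and $A\asymp A'$ means $cA'\le A\le CA'$.

## 2. Stability Estimates for the Non-Local Model

We consider the system

$$\rho_t+(\rho v)_x=0,\qquad v=V(W),\qquad W(t,x)=\int_0^\infty\omega(z)\rho(t,x+z)\,dz,\qquad x\in[0,L] \tag{2.1}$$

$$\rho(t,0)=a(t),\qquad \rho(t,x)=b(t)\ \text{ for }x>L,\qquad \rho[0]=\rho_0\in X \tag{2.2}$$

with measurable inputs $a,b:[0,\infty)\to[0,1]$, under the following assumption.

**(A)** $V\in C^2([0,1])$, $V'<0$ and $V(1)\ge0$. The kernel $\omega\ge0$ is bounded and non-increasing, with integral $1$.

A *solution* is a map $t\mapsto\rho[t]\in X$ of the form $\rho[t]=-N_x[t]$, where the *count* $N$ is Lipschitz and

$$N_t=\rho v\ \text{ a.e.},\qquad N_t(t,0)=a(t)v(t,0)\ \text{ for a.e. }t. \tag{2.3}$$

This is the usual weak formulation, with the inflow condition imposed on the flux.

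**Theorem 2.1:** *Suppose that (A) holds. Then (2.1), (2.2) has a unique solution, defined for all $t\ge0$. Let $\rho,\tilde\rho$ be solutions with inputs $(a,b)$ and $(\tilde a,\tilde b)$. Set $\Delta=|a-\tilde a|+|b-\tilde b|$ and $C_0=\max(V(0),\|V'\|_\infty)$. Then*

$$d(\rho[t],\tilde\rho[t])\le d(\rho_0,\tilde\rho_0)+2C_0\int_0^t\Delta(s)\,ds. \tag{2.4}$$

*Furthermore, for every $\bar\rho\in(0,1)$ there exist $C,\lambda>0$, depending only on $V,\omega,L,\bar\rho$, such that $\tilde a,\tilde b\le\bar\rho$ implies*

$$d(\rho[t],\tilde\rho[t])\le Ce^{-\lambda t}d(\rho_0,\tilde\rho_0)+C\int_0^te^{-\lambda(t-s)}\Delta(s)\,ds. \tag{2.5}$$

**Theorem 2.2:** *Suppose that (A) holds, and let $0<a_s,b_s\le\bar\rho<1$. The constant inputs $(a_s,b_s)$ have a unique equilibrium $\rho_s\in X$. It is Lipschitz and takes values between $a_s$ and $b_s$. There exist $C,\lambda>0$, depending only on $V,\omega,L,\bar\rho,a_s,b_s$, such that every solution with $\rho_0>0$, $0<a\le\bar\rho$ and $0\le b\le\bar\rho$ satisfies, for all $t\geq 0$,*

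$$\left\|\ln\frac{\rho[t]}{\rho_s}\right\|_\infty\le Ce^{-\lambda t}\left\|\ln\frac{\rho_0}{\rho_s}\right\|_\infty+C\operatorname*{ess\,sup}_{0\le \tau\le t}\,e^{-\lambda(t-\tau)}\left(\left|\ln\frac{a(\tau)}{a_s}\right|+|b(\tau)-b_s|\right). \tag{2.6}$$

**Remark 2.3:** **(a)** Estimate (2.6) is an ISS estimate with linear gain. Its coefficients do not depend on the solution, even if the initial state contains a jam in which $v=0$.

**(b)** The distance $d$ controls the speed, uniformly in $L$. By (4.1) below,
$$\|v-\tilde v\|_\infty\le\|V'\|_\infty\big(\|\omega\|_\infty d(\rho,\tilde\rho)+|b-\tilde b|\big).$$

**(c)** For periodic inputs bounded by $\bar\rho<1$, (2.5) makes a power of the period map a contraction. Hence there is a unique solution with the same period, and it attracts all others in the distance $d$.

**(d)** The restriction on the inputs cannot simply be dropped. If $V(1)=0$, $a\equiv0$ and $b\equiv1$, the number of vehicles is conserved.

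## 3. Long Roads and Feedback Control

We now take the look-ahead distance as the unit of length and let $L$ grow. Set $f(\rho)=\rho V(\rho)$ and assume the following.

**(B)** $\ln V$ is concave on $[0,1)$ and $f'(1)<0$. The kernel vanishes on $(1,\infty)$, and there are $0<z_0<z_1<1$ and $c>0$ such that $\omega(z)-\omega(z')\ge c(z'-z)$ for $z_0<z<z'<z_1$.

Since $(\ln f)''\le-1$, the function $f$ has a unique critical point $\rho_c\in(0,1)$, which is a non-degenerate maximum. The *capacity* is $f(\rho_c)$. The upstream *demand* and downstream *supply* are

$$\mathsf D=f(\min(a_s,\rho_c)),\qquad \mathsf S=f(\max(b_s,\rho_c)).$$

The *relaxation time* $T(L)$ is the least $t$ such that, for the constant inputs $(a_s,b_s)$,

$$d(\rho[t],\rho_s)\le\tfrac12\,d(\rho_0,\rho_s)\quad\text{for all }\rho_0\in X.$$

**Theorem 3.1:** *Suppose that (A), (B) hold, and fix $a_s,b_s\in(0,1)$. The following hold for all sufficiently large $L$, with constants independent of $L$.*

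*(i) If $\mathsf D\ne\mathsf S$, then $T(L)\asymp L$.*

*(ii) If $\mathsf D=\mathsf S=f(\rho_c)$, then $T(L)\asymp L^2$.*

*(iii) If $\mathsf D=\mathsf S<f(\rho_c)$, then $T(L)\asymp e^{\kappa L}$. Here $\kappa^{-1}=\kappa_a^{-1}+\kappa_b^{-1}$, and $\kappa_a,\kappa_b>0$ are the roots of*

$$a_s|V'(a_s)|\int_0^1\omega(z)e^{\kappa_az}dz=V(a_s),\qquad b_s|V'(b_s)|\int_0^1\omega(z)e^{-\kappa_bz}dz=V(b_s). \tag{3.1}$$

*In all cases, with $T=T(L)$, every solution with arbitrary inputs satisfies*

$$d(\rho[t],\rho_s)\le2^{1-t/T}d(\rho_0,\rho_s)+4C_0\int_0^t2^{-(t-\tau)/T}\big(|a(\tau)-a_s|+|b(\tau)-b_s|\big)\,d\tau. \tag{3.2}$$

*In case (iii), there is a change of $a_s$ of size at most $Ce^{-\kappa L}$ that moves the equilibrium by at least $c$, both in $d$ and in the sup norm.*

The last statement shows that in case (iii) the gain in (2.6) is necessarily exponentially large. For example, $V=1-\rho$, $\omega=2(1-z)$, $a_s=0.2$ and $b_s=0.8$ give $\kappa\approx2.2$.

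The remedy uses only the total load, which is also the quantity measured by the feedback law in [1]. Consider

$$a(t)=a_s-\frac{\gamma}{L}\int_0^L\big(\rho(t,x)-\rho_s(x)\big)\,dx+w(t) \tag{3.3}$$

where $w$ is a measurable actuator error.

**Theorem 3.2:** *In case (iii) of Theorem 3.1, there exists $\gamma_0\in\big(0,\frac12\min(a_s,1-a_s)\big)$ with the following property. For every $\gamma\in(0,\gamma_0]$ there is $C>0$ such that, for all sufficiently large $L$, all $\rho_0\in X$, $|w|\le\gamma_0$ and $0\le b\le1$, the closed-loop system (2.1), (2.2), (3.3) has a unique solution. This solution satisfies (3.2) with $T=CL$ and with $|w|$ in place of $|a-a_s|$.*

**Remark 3.3:** **(a)** No boundary control can improve the order $L$. The flux lies in $[0,V(0)]$, so $d(\rho[t],\rho_s)\ge d(\rho_0,\rho_s)-V(0)t$. For the empty road, $d(\rho_0,\rho_s)\ge L\min(a_s,b_s)$.

**(b)** Assumption (B) excludes the constant kernel. Without the interval $(z_0,z_1)$, statements (i)–(iii) still hold if $T(L)$ is defined using only states with $d(\rho_0,\rho_s)\ge4$. Indeed, their proof uses that interval only through Lemma 4.4 with $\ell=1$, which is trivial for $M\ge2$, and the examples for the lower bounds have $d(\rho_0,\rho_s)\ge4$.

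## 4. Proofs of Main Results

Write $\omega(z)=\nu((z,\infty))$ a.e., where $\nu\geq0$ is a measure on $(0,\infty)$ of mass $\omega_0=\omega(0^+)$. Set $\Omega(z)=\int_z^\infty\omega$ and $B=\omega_0\|V'\|_\infty+V(0)$. For Lipschitz $\varphi$ define

$$\mathcal I\varphi(x)=\int_x^L\omega(y-x)\varphi'(y)\,dy=\int\big(\varphi(\min(x+z,L))-\varphi(x)\big)\,\nu(dz). \tag{4.1}$$

Then

$$W=-\mathcal IN+b\,\Omega(L-x),\qquad W_x=\int\big(\rho(t,x+z)-\rho(t,x)\big)\,\nu(dz). \tag{4.2}$$

In particular, $v$ is Lipschitz in $x$. We extend it by $v(t,0)$ for $x<0$. A *path* is the positive part of a backward characteristic: it follows a vehicle back to $x=0$ and then stays there. A dot denotes the time derivative along a path.

The flow is bi-Lipschitz. Therefore identities that hold a.e. in the interior and for a.e. $t$ at $x=0$ hold along almost every path. The resulting integral inequalities for continuous functions hold along every path.

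**Proposition 4.1:** *Under (A), problem (2.1), (2.2) has a unique global solution. If $\rho_0,a,b$ take values in a closed subinterval of $[0,1]$, so does $\rho$. Existence and uniqueness also hold under (3.3) if $L\geq1$ and $\gamma,|w|\le\frac12\min(a_s,1-a_s)$.*

**Proof:** Extend $V$ by $V(1)$ on $(1,\infty)$. Consider the continuous functions $N$ on $[0,\tau]\times[0,L]$ with the prescribed initial count $N_0$ and with $0\le-N_x\le2$. Given such an $N$, compute $v$ from (4.2), so that $|v_x|\le2B$. Extend $N_0$ to the left by

$$N_0\left(-\int_0^tv(s,0)\,ds\right)=N_0(0)+\int_0^ta(s)v(s,0)\,ds,$$

and transport it by the flow of $v$. The new count is Lipschitz, with density in $[0,e^{2B\tau}]$.

For two choices $N,\tilde N$, the difference of the new counts changes along paths at a rate of at most $e^{2B\tau}\|v-\tilde v\|_\infty\le 2Be^{2B\tau}\|N-\tilde N\|_\infty$. We therefore have a contraction for a small $\tau$ independent of the data, and every solution is a fixed point. Under (3.3), $a$ is a Lipschitz function of $N(t,0)-N(t,L)$, which we truncate to $[0,1]$ during the iteration. The same argument then applies.

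Inside the road, $\dot\rho=-\rho v_x$. Let $\rho^+$ be an upper bound for the data, and let $m(t)=\|(\rho[t]-\rho^+)_+\|_\infty$. By (4.2), $\dot\rho\le2Bm$ wherever $\rho>\rho^+$. Hence $m(t)\le2B\int_0^tm$, and $m=0$. The lower bound is obtained in the same way. Thus $\rho[t]\in X$, the truncation is inactive, and the construction can be repeated. ◁

**Lemma 4.2:** *Let $D$ be Lipschitz, and suppose that along the paths of some velocity*

$$\dot D=r\,\mathcal ID+r_1\big(D(t,L)-D\big)+h,\qquad 0\le r\le\|V'\|_\infty,\quad0\le r_1\le V(0),\quad|h|\le H(t). \tag{4.3}$$

*Then, for $t\geq t_0$, the functions*
$$Z_+=\max D[t_0]+\int_{t_0}^tH-D,\qquad Z_-=D-\min D[t_0]+\int_{t_0}^tH$$
*are non-negative and satisfy*

$$\dot Z_\pm\ge-BZ_\pm+r\int Z_\pm(t,\min(x+z,L))\,\nu(dz). \tag{4.4}$$

*Consequently,*

$$\operatorname{osc}D[t]\le(1-\vartheta)\operatorname{osc}D[t_0]+2\int_{t_0}^tH \tag{4.5}$$

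*holds with $\vartheta=0$. It holds with $\vartheta=e^{-B(t-t_0)}$ if all paths issued at time $t$ are at $x=0$ at time $t_0$.*

**Proof:** Each $Z=Z_\pm$ satisfies $\dot Z\ge r\mathcal IZ+r_1(Z(t,L)-Z)$ and $Z[t_0]\ge0$. With $m(t)=\max(-Z[t])_+$, we get $\dot Z\ge-Bm$ wherever $Z<0$. Gronwall's lemma gives $m=0$, and (4.4) follows. Next,

$$Z_+(t,x)+Z_-(t,y)=\operatorname{osc}D[t_0]+2\int_{t_0}^tH-\big(D(t,x)-D(t,y)\big).$$

The left side is non-negative. If both paths reach $x=0$, then by (4.4) it is at least $e^{-B(t-t_0)}(Z_++Z_-)(t_0,0)=e^{-B(t-t_0)}\operatorname{osc}D[t_0]$. ◁

**Proof of Theorem 2.1:** Let $D=N-\tilde N$, so that $\operatorname{osc}D[t]=d(\rho[t],\tilde\rho[t])$. By (2.3),

$$D_t+\tilde vD_x=\rho(v-\tilde v),\qquad D_t(t,0)=a(v-\tilde v)+(a-\tilde a)\tilde v.$$

By (4.2), $v-\tilde v=k\big(\mathcal ID-(b-\tilde b)\Omega(L-x)\big)$, where $\min|V'|\le k\le\max|V'|$. Thus (4.3) holds along the paths of $\tilde v$, with

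$$r=\rho k\ \ (r=ak\text{ at }x=0),\qquad r_1=0,\qquad H=C_0\Delta. \tag{4.6}$$

This proves (2.4).

Now let $\tilde a,\tilde b\le\bar\rho$. The solution with these inputs and zero initial density has speed at least $V(\bar\rho)$, by Proposition 4.1. Apply (4.5) along its paths on successive intervals of length $L/V(\bar\rho)$. Its distance from $\tilde\rho$, initially at most $L$, then decays geometrically. By Remark 2.3(b), $\tilde v\ge V(\bar\rho)/2$ after a time $t_*$ that depends only on $V,\omega,L,\bar\rho$.

Hence no path of $\tilde v$ spends more than $T_*=t_*+2L/V(\bar\rho)$ inside the road. Iterating (4.5) on intervals of length $T_*$, with $\vartheta=e^{-BT_*}$, gives (2.5). ◁

**Proof of Theorem 2.2:** By (2.5), the time-$t$ map for constant inputs is a contraction of $X$ for large $t$. Its fixed point $\rho_s$ is fixed by the whole semigroup, and lies between $a_s$ and $b_s$ by Proposition 4.1. Let $W_s$ and $v_s=V(W_s)\ge V(\bar\rho)$ correspond to $\rho_s$. By (2.3),

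$$\rho_sv_s=a_sv_s(0)=:J. \tag{4.7}$$

So $\rho_s$ is Lipschitz and $\rho_s(0)=a_s$.

Set $\hat W=-\mathcal IN+b_s\Omega(L-x)$, which is Lipschitz in $(t,x)$, and set $p=\rho V(\hat W)-J$. Then

$$|p-(\rho-\rho_s)v_s|\le Cd(\rho[t],\rho_s),\qquad|p-(N_t-J)|\le C|b-b_s|. \tag{4.8}$$

Fix an interval $[t_0,t]$ of length at most $T_*$. On it, let $Q$ be the essential supremum of $|N_t-J|$, and let $\epsilon$ be that of $d(\rho,\rho_s)+|a-a_s|+|b-b_s|$. Inside the road,

$$\dot p=\rho V'(\hat W)\hat W_t+\rho\big(V'(\hat W)V(W)\hat W_x-V'(W)V(\hat W)W_x\big).$$

The last term is $O(\epsilon)$, because $W-\hat W$ and $W_x-\hat W_x$ are $O(\epsilon)$. By (4.1), $\hat W_t=\omega_0(N_t-J-\zeta)$ with $|\zeta|\le Q$. Hence

$$\dot p=\alpha(\zeta-p)+O(\epsilon),\qquad0\le\alpha\le B.$$

Up to $O(\epsilon)$, the value of $p$ is therefore a convex combination of a number in $[-Q,Q]$ and of its starting value on the characteristic. The starting value has weight at least $e^{-BT_*}$. It is bounded by $\|p[t_0]\|_\infty$, or by $C\epsilon$ if the characteristic enters at $x=0$.

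With (4.8), this gives first $Q\le\|p[t_0]\|_\infty+C\epsilon$, and then the same bound for $\|p[t]\|_\infty$. If $t-t_0=T_*$, all characteristics enter at $x=0$, so

$$\|p[t]\|_\infty\le(1-e^{-BT_*})\|p[t_0]\|_\infty+C\epsilon.$$

Iterating, and using (2.5) and (4.8), we obtain for some $\lambda>0$

$$\|\rho[t]-\rho_s\|_\infty\le Ce^{-\lambda t}\|\rho_0-\rho_s\|_\infty+C\operatorname*{ess\,sup}_{0\le \tau\le t}e^{-\lambda(t-\tau)}\big(|a(\tau)-a_s|+|b(\tau)-b_s|\big). \tag{4.9}$$

Since $|x-y|\le|\ln(x/y)|$ on $(0,1]$, the right side is bounded by that of (2.6). This proves (2.6) when $\|\rho[t]-\rho_s\|_\infty\le\frac12\min\rho_s$.

Otherwise we use the finite-memory argument of [1]. Along characteristics, $\ln\rho$ changes at rate $|v_x|\le B$ for a time at most $T_*$. Thus

$$\left\|\ln\frac{\rho[t]}{\rho_s}\right\|_\infty\le C+\mathbf 1_{t\le T_*}\left\|\ln\frac{\rho_0}{\rho_s}\right\|_\infty+\operatorname*{ess\,sup}_{(t-T_*)_+\le \tau\le t}\left|\ln\frac{a(\tau)}{a_s}\right|.$$

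In the present case the additive constant is bounded by a multiple of $\|\rho[t]-\rho_s\|_\infty$, and (4.9) again gives (2.6). ◁

From now on (B) holds, $L$ is large, and **all constants are independent of $L$**. We write $d(t)=d(\rho[t],\rho_s)$, $J_\infty=\min(\mathsf D,\mathsf S)$ and $(\omega\star u)(x)=\int_0^1\omega(z)u(x+z)\,dz$.

We use the following *Volterra comparison*. Let $\Theta$ be non-decreasing and Lipschitz. Suppose that bounded functions satisfy $u\le\Theta(\omega\star u)$ and $\tilde u\ge\Theta(\omega\star\tilde u)$ on $[x_0,x_1]$, and that $u\le\tilde u$ on $(x_1,x_1+1]$. Then $u\le\tilde u$ on $[x_0,x_1]$. This follows from Gronwall's lemma applied to $(u-\tilde u)_+$.

**Lemma 4.3:** *The equilibrium, extended by $b_s$, is monotone. We have $J\le J_\infty$ if $a_s\le b_s$, and $J\ge J_\infty$ if $a_s\ge b_s$. Moreover,*

$$L|J-J_\infty|+\int_0^L|f(W_s)-J_\infty|\,dx\le V(0). \tag{4.10}$$

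**Proof:** By (4.7), $\rho_s=\Theta(\omega\star\rho_s)$ with $\Theta=J/V$. If $J\le f(b_s)$, comparison gives first $\rho_s\le b_s$, and then $\rho_s\le\rho_s(\cdot+h)$ for $h>0$. If $J\ge f(b_s)$, both inequalities are reversed.

Let $a_s\le b_s$, so that $J_\infty=\min_{[a_s,b_s]}f$. Since $\rho_s(0)=a_s$ and $W_s(L)=b_s$, every $u\in[a_s,b_s]$ lies in $[\rho_s(x),W_s(x)]$ for some $x$. Hence $J=\rho_s(x)V(W_s(x))\le f(u)$. For $a_s\ge b_s$ we have $J_\infty=\max_{[b_s,a_s]}f$, and the inequalities are reversed.

In both cases the left side of (4.10) equals $\int_0^L|f(W_s)-J|$. Finally,
$$|f(W_s)-J|=v_s|W_s-\rho_s|\le V(0)|\rho_s(x+1)-\rho_s(x)|,$$
and the integral of the right side is at most $V(0)$ by monotonicity. ◁

The next two lemmas concern the excess $e(t,x,y)=\int_x^y(\rho[t]-\rho_s)\,dz$ for $0\le x\le y\le L$. In both, $b\equiv b_s$, and $a$ is given by (3.3) with $w=0$ and $0\le\gamma\le\frac12\min(a_s,1-a_s)$. The open loop is the case $\gamma=0$.

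For two closed-loop solutions,
$$a-\tilde a=\gamma L^{-1}\big(D(t,L)-D(t,0)\big)+w-\tilde w.$$
Hence (4.6) holds with $r_1=\gamma\tilde v/L$ at $x=0$, and with $|w-\tilde w|$ in place of $|a-\tilde a|$. The same replacement gives (2.4) in closed loop. In particular, $d(t)$ is non-increasing in the setting of the two lemmas.

**Lemma 4.4:** *For every $\ell>0$ there exist $t_\ell>0$ and $\theta_\ell\in(0,1)$, independent of $\gamma$, such that $|e(t,x,y)|\le(1-\theta_\ell)M$ whenever $t\ge t_\ell$ and $y-x\le\ell$. Here $M=d(0)$.*

**Proof:** Apply Lemma 4.2 to the pair $(\rho_s,\rho)$, in this order, so that $r\ge c$ by (4.6). Then $Z_++Z_-=M$. Extend $Z_\pm$ by $Z_\pm(t,L)$ for $x>L$.

Let $z_2=(z_0+z_1)/2$ and $\tau=(z_1-z_2)/V(0)$. In time $\tau$, a path moves by at most $z_1-z_2$. By (B), $\nu$ dominates a multiple of Lebesgue measure on $(z_0,z_1)$. So (4.4) gives

$$Z_\pm(t,x)\ge c\int_0^\tau\!\int_{z_0}^{z_2}Z_\pm(t-s,x+z)\,dz\,ds$$

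for $t\ge\tau$ and $x\in[0,L]$, and hence for all $x\ge0$.

Iterate this inequality $n\geq2$ times, where $n(z_2-z_0)>\ell$. The resulting kernel is continuous, and positive on $(0,n\tau)\times(nz_0,nz_2)$. The minimum of two of its spatial translates, at most $\ell$ apart, has integral at least some $\theta_\ell>0$. Therefore $Z_\pm(t,x)+Z_\mp(t,y)\ge\theta_\ell M$ for $t\ge n\tau$, which is the claim. ◁

For a test density $\varrho$, extended by $b_s$ beyond $L$, define

$$q[\varrho](x)=\varrho(x)V\big((\omega\star\varrho)(x)\big)\ \text{ for }x>0,\qquad q[\varrho](0)=a(t)V\big((\omega\star\varrho)(0)\big).$$

**Lemma 4.5:** *Let $\sigma=\pm1$, $\theta\in(0,1)$, $\varepsilon,M>0$ and $d(t_0)\le M$. Let $\psi$ be Lipschitz on $\{0\le x\le y\le L\}$, and suppose that the test densities*

$$\varrho_1(z)=\rho_s(z)-\sigma\psi_x(z,y),\qquad\varrho_2(z)=\rho_s(z)+\sigma\psi_y(x,z)$$

*take values in $[0,1]$. For $t_0\le t\le t_0+\theta M/\varepsilon$, suppose that $\sigma e(t,x,y)>(1-\theta)M$ implies $y-x>1$ and*

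$$\sigma\big(q[\varrho_1](x)-q[\varrho_2](y)\big)\le-\varepsilon, \tag{4.11}$$

*where (4.11) is required a.e. in the interior and a.e. on the face $x=0$. Then $\sigma e\le(1-\theta)M+\operatorname{osc}\psi$ at time $t_0+\theta M/\varepsilon$.*

**Proof:** Set
$$E=\sigma e-(\psi-\min\psi)-M+\varepsilon(t-t_0),\qquad m(t)=\max_{x,y}E_+.$$
Then $m(t_0)=0$, and $E>0$ implies $\sigma e>(1-\theta)M$.

Let $x$ and $y$ follow two paths of $v$. The number of vehicles between them changes only by the inflow while $x=0$. Where $E>0$, we thus have

$$\dot E=\sigma\big(\varrho_1(x)v(t,x)-\varrho_2(y)v(t,y)\big)+\varepsilon,$$

with $a(t)$ in place of $\varrho_1(x)$ when $x=0$.

Now $E_x=-\sigma(\rho-\varrho_1)$ and $E_y=\sigma(\rho-\varrho_2)$. Since $y-x>1$, formula (4.1) applies in each variable without leaving the triangle. Where $E>0$, it gives

$$\sigma(W-\omega\star\varrho_1)(x)\ge-\omega_0m,\qquad\sigma(W-\omega\star\varrho_2)(y)\le\omega_0m.$$

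Since $V$ is decreasing, it follows that

$$\dot E\le\sigma\big(q[\varrho_1](x)-q[\varrho_2](y)\big)+\varepsilon+2Bm\le2Bm.$$

Hence $m(t)\le2B\int_{t_0}^tm$, and $m=0$. ◁

To construct the functions $\psi$, set $r_s=\rho_s|V'(W_s)|$ and

$$\mathcal Lh=r_s\mathcal Ih-v_sh'\ \text{ for }x>0,\qquad\mathcal Lh(0)=r_s(0)\,\mathcal Ih(0).$$

Let $\psi=\eta u$, where $u$ has a bounded Lipschitz constant and $\eta>0$ is small. Taylor's formula gives

$$\sigma\big(q[\varrho_1](x)-q[\varrho_2](y)\big)=\eta(\mathcal L^xu+\mathcal L^yu)+O(\eta^2)+\mathbf 1_{x=0}\,\sigma(a-a_s)V\big((\omega\star\varrho_1)(0)\big), \tag{4.12}$$

where the superscript is the variable on which $\mathcal L$ acts. Since $r_s\asymp v_s\asymp1$, we can fix $\Lambda>0$ such that

$$r_s\omega_0/\Lambda\le v_s/2,\qquad r_s\int_0^1\omega(z)e^{\Lambda z}dz\ge2v_s. \tag{4.13}$$

Case (iii) needs one more lemma. There $a_s<\rho_c<b_s$ and $f(a_s)=f(b_s)=J_\infty$. For small $\delta>0$, let $\rho_-<a_s$ and $\rho_+>b_s$ be the roots of $f=J_\infty-\delta$. Then $a_s-\rho_-\asymp\rho_+-b_s\asymp\delta$. With $\Theta=(J_\infty-\delta)/V$, let $U_\delta$ solve the Volterra equation

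$$U_\delta=\Theta(\omega\star U_\delta)\ \text{ on }(-\infty,0],\qquad U_\delta=b_s\ \text{ on }(0,\infty).$$

By comparison, $U_\delta$ exists globally, lies in $[\rho_-,b_s]$, is non-decreasing in its argument, and is non-increasing in $\delta$. It is continuous on $(-\infty,0]$. Put $\xi_\delta=-\kappa_b^{-1}\ln(1/\delta)$.

**Lemma 4.6:** *There is $\delta_0>0$ such that, for $0<\delta\le\delta_0$ and suitable $\mu_+=\kappa_b+O(\delta)$, $\mu_-=\kappa_a+O(\delta)$,*

$$\rho_+-U_\delta(\xi)\le Ce^{-\mu_+(\xi-\xi_\delta)}\ \ (\xi\le0),\qquad U_\delta(\xi)-\rho_-\asymp e^{\mu_-(\xi-\xi_\delta)}\ \ (\xi\le\xi_\delta). \tag{4.14}$$

*Moreover, $U_\delta(\xi)$ is a convex function of $\ln(J_\infty-\delta)$.*

**Proof:** By (B), $\Theta$ is convex. It fixes $\rho_\pm$, with $\Theta'(\rho_-)<1<\Theta'(\rho_+)$. Define $\mu_\pm>0$ by $\Theta'(\rho_\pm)\int\omega(z)e^{\mp\mu_\pm z}dz=1$. The stated expansions follow from (3.1).

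*The right tail.* By convexity, $u=\rho_+-U_\delta$ satisfies $u\le\Theta'(\rho_+)\,\omega\star u$. Comparison gives $u\le(\rho_+-b_s)e^{\mu_+(1-\xi)}$. Since $\delta\xi_\delta$ is bounded, this is the first inequality in (4.14). In particular, $U_\delta\ge\rho_c$ to the right of $\xi_\delta+C$.

For a lower bound on $u$, let $\zeta=(\rho_+-b_s)e^{-\mu_+\xi}$. Then
$$\Theta'(\rho_+)\,\omega\star\zeta=\zeta,\qquad\Theta'(\rho_+)\,\omega\star\zeta^2\le(1-c)\zeta^2.$$
For a large constant $A$, the surplus $cA\zeta^2$ exceeds the quadratic Taylor remainder of $\Theta$. So $\zeta-A\zeta^2$ is a subsolution of the equation for $u$ as long as $\zeta\le1/(2A)$. Hence $u\ge1/(4A)$ to the left of $\xi_\delta-C$.

*The transition.* If $U_\delta(\xi)$ and $U_\delta(\xi+1)$ both lie in $[\rho_-+\eta,\rho_+-\eta]$ and $\xi\le0$, then with $W=(\omega\star U_\delta)(\xi)$,

$$U_\delta(\xi+1)-U_\delta(\xi)\ge W-\Theta(W)\ge c_\eta.$$

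Thus, for each $\eta>0$, we have $U_\delta\le\rho_-+\eta$ to the left of some point $\xi_1=\xi_\delta-C_\eta$.

*The left tail.* Now let $u=U_\delta-\rho_-$. By convexity, $u\ge\Theta'(\rho_-)\,\omega\star u$. Comparison, started where $U_\delta\ge\rho_c$, gives the lower bound in (4.14).

For the upper bound, let $\zeta=(2A)^{-1}e^{\mu_-(\xi-\xi_1)}$. This time $\Theta'(\rho_-)\,\omega\star\zeta=\zeta$ and $\Theta'(\rho_-)\,\omega\star\zeta^2\ge(1+c)\zeta^2$. For large $A$, the function $\zeta-A\zeta^2$ is therefore a supersolution on $(-\infty,\xi_1-1]$. It dominates $u$ on $[\xi_1-1,\xi_1]$ if $\eta\le e^{-\mu_-}/(4A)$. Comparison completes the proof of (4.14).

*Convexity.* The map $(j,W)\mapsto\exp(j-\ln V(W))$ is jointly convex. A convex combination of two profiles is thus a supersolution for the same combination of the logarithms of their fluxes. Comparison gives the last assertion. ◁

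**Proof of Theorem 3.1:** On each interval of length $T$, compare the solution with the one that has the same starting state and inputs $(a_s,b_s)$. By (2.4),
$$d(t)\le\tfrac12d(t-T)+2C_0\int_{t-T}^t\big(|a-a_s|+|b-b_s|\big).$$
Iteration, with (2.4) on the remaining interval, gives (3.2). In the rest of the proof the inputs are $(a_s,b_s)$. We use two criteria.

*Upper bounds.* Let $\tau\ge1$. Suppose that for each $M\in(0,L]$ and each $\sigma$ there is a $\psi$ with admissible test densities and $\operatorname{osc}\psi\le\theta_1M/2$, such that (4.11) holds for $y-x>1$ with $\varepsilon\ge cM/\tau$. Then Lemmas 4.4 and 4.5 give $d(t)\le(1-\theta_1/2)d(0)$ for $t\ge t_1+\tau/c$. A fixed number of repetitions yields $T(L)\le C\tau$.

*Lower bounds.* Suppose that $|q[\rho_0]-J|\le\varepsilon$ a.e. and at $x=0$. Then $N_0+Jt$ satisfies (2.3) up to errors of size $\varepsilon$. Lemma 4.2 with $H=\varepsilon$ gives $d(\rho[t],\rho_0)\le2\varepsilon t$, so

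$$T(L)\ge d(\rho_0,\rho_s)/(4\varepsilon). \tag{4.15}$$

**Case (i).** The lower bound is Remark 3.3(a).

Suppose that $\mathsf D<\mathsf S$. Between $a_s$ and $b_s$, the value $J_\infty$ is attained by $f$ only at $a_s$, and $f'(a_s)>0$. By Lemma 4.3, $W_s$ and $\rho_s=J/V(W_s)$ are as close to $a_s$ as we wish outside an interval of bounded length adjacent to $L$. Hence $v_s-r_s\ge c$ on $[0,L-C_1]$ for some $C_1$.

Let $h'(y)=\min(1,e^{-\Lambda(y-L+C_1)})$. On $[0,L-C_1]$ we have $\mathcal Ih\le h'$, and on $[L-C_1,L]$ we have $\mathcal Ih\le\omega_0h'/\Lambda$. By (4.13), $\mathcal Lh\le-c$ on $(0,L]$. Take $u(x,y)=h(y)$.

Suppose that $\mathsf S<\mathsf D$. In the same way, $r_s-v_s\ge c$ on $[C_1,L]$. Let $h'(x)=-\min(1,e^{\Lambda(x-C_1-1)})$. On $[C_1,L-1]$ we have $\mathcal Ih\le h'$, and on $[0,C_1]$ we have $\mathcal Ih=h'\int\omega(z) e^{\Lambda z}dz$. So $\mathcal Lh\le-c$ on $[0,L-1]$. Take $u(x,y)=h(x)$.

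In both situations, let $\psi=\eta u$ with $\eta$ a small multiple of $M/L$. By (4.12), the upper-bound criterion holds with $\tau=L$.

**Case (ii).** Here $a_s\ge\rho_c\ge b_s$, so $\rho_s$ and $W_s$ are non-increasing. Let

$$\psi=\eta\int_0^{y-x}(L+1-z)\,dz,\qquad\beta=\eta(L+1-y+x),$$

with $\eta$ a small multiple of $M/L^2$. Then $\operatorname{osc}\psi\le\theta_1M/2$ and $\beta$ is uniformly small. For $y-x>1$ we have $\varrho_1(x)=\rho_s(x)+\sigma\beta$, $\varrho_2(y)=\rho_s(y)+\sigma\beta$, and

$$(\omega\star\varrho_1)(x)=W_s(x)+\sigma\Big(\beta+\eta\int z\,\omega(z)\,dz\Big),\qquad(\omega\star\varrho_2)(y)=W_s(y)+\sigma\tilde\beta,$$

where $0\le\tilde\beta\le\beta$. Define

$$G(W)=\sigma J\,\frac{V(W+\sigma\beta)}{V(W)}+\beta V(W+\sigma\beta).$$

Using $\rho_s=J/V(W_s)$, we obtain
$$\sigma q[\varrho_1](x)\le G(W_s(x))-c\eta,\qquad\sigma q[\varrho_2](y)\ge G(W_s(y)).$$
The first inequality also holds at $x=0$, because $\sigma a_s\le\sigma(a_s+\sigma\beta)$.

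By log-concavity, $G$ is non-increasing for both signs. Since $W_s(x)\ge W_s(y)$, (4.11) holds with $\varepsilon=c\eta$. Hence $T(L)\le CL^2$.

For the lower bound, set $u=\rho_s-\rho_c$. Since $J\ge f(\rho_c)$,

$$u(z)-u(z+1)\ge\rho_s(z)-W_s(z)=\frac{J-f(W_s(z))}{v_s(z)}\ge c\,(W_s(z)-\rho_c)^2.$$

If $u(x)>0$, this gives $u(z)\ge u(z+1)+cu(z+1)^2$ for $0\le z\le x-1$. So $1/u$ increases by at least a fixed amount at each unit step, and $u(x)\le C/(1+x)$. If $u(x)<0$, the same argument to the right gives $|u(x)|\le C/(1+L-x)$. Since $f'(\rho_c)=0$, it follows that $|v_s-r_s|\le C/L$ on $[L/3,2L/3]$.

Take $\rho_0=\rho_s+L^{-1}g(x/L)$, where $g\ge0$ is smooth, is supported in $(1/3,2/3)$, and has integral $4$. Then $d(\rho_0,\rho_s)=4$ and
$$q[\rho_0]-J=L^{-1}(v_s-r_s)g(x/L)+O(L^{-2})=O(L^{-2}).$$
By (4.15), $T(L)\ge cL^2$.

**Case (iii).** Let $\delta_L=J_\infty-J$. By Lemma 4.3, $0\le\delta_L\le C/L$. Also $\delta_L\neq0$, since otherwise $\rho_s\equiv b_s$. Thus $\rho_s=U_{\delta_L}(\cdot-L)$.

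If $\delta$ is small and $U_\delta(-L')=a_s$, then (4.14) and $a_s-\rho_-\asymp\delta$ give

$$L'+\xi_\delta=\kappa_a^{-1}\ln(1/\delta)+O(1),\qquad L'=\kappa^{-1}\ln(1/\delta)+O(1). \tag{4.16}$$

In particular $\delta_L\asymp e^{-\kappa L}$, and we must show that $T(L)\asymp1/\delta_L$. Let $S_\delta$ equal $a_s$ to the left of $\xi_\delta$ and $b_s$ to the right. By (4.14),

$$\int_{-L}^0|U_\delta-S_\delta|\,d\xi\le C(1+\delta L). \tag{4.17}$$

For the lower bound, take $\rho_0=U_{K\delta_L}(\cdot-L)$ with a large constant $K$. The step moves by $\kappa_b^{-1}\ln K$, so (4.17) and (4.14) give $d(\rho_0,\rho_s)\ge4$ and $\|\rho_0-\rho_s\|_\infty\ge c$. The interior flux of $\rho_0$ is $J-(K-1)\delta_L$, and $0\le a_s-\rho_0(0)\le CK\delta_L$. Hence (4.15) gives $T(L)\ge c/\delta_L$. Since $\rho_0$ is the equilibrium for the inputs $(\rho_0(0),b_s)$, the last statement of the theorem also follows.

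For the upper bound, (4.17) gives $\int_{-L}^0(U_{\delta_L/2}-U_{\delta_L})\le C$. The profiles are ordered and depend convexly on $\ln(J_\infty-\delta)$. Comparing slopes of chords, we get

$$\int_{-L}^0|U_\delta-U_{\delta_L}|\,d\xi\le C\,\frac{|\delta-\delta_L|}{\delta_L},\qquad\delta_L/2\le\delta\le\delta_0. \tag{4.18}$$

Let $M_0\ge2$ be a constant, chosen below. Suppose first that $\sigma=-1$ or $M\le M_0$. Take $\varepsilon=cM\delta_L$, $\delta=\delta_L-\sigma\varepsilon$ and

$$\psi=\sigma\int_0^y\big(U_\delta(z-L)-\rho_s(z)\big)\,dz.$$

Then $\varrho_1=\rho_s$ and $\varrho_2=U_\delta(\cdot-L)$, so (4.11) holds with equality. For small $c$, (4.18) applies and gives $\operatorname{osc}\psi\le\theta_1M/2$.

Suppose finally that $\sigma=1$ and $M>M_0$. Take $\delta=M\delta_L$, so that $\delta L\le1$, and choose $L'\le L$ with $U_\delta(-L')=a_s$. Let $\varrho$ equal $U_\delta(\cdot-L')$ on $[0,L']$ and $\rho_+$ on $(L',L]$. Since $\rho_+>b_s$, we have $q[\varrho]\le J_\infty-\delta$ on $[0,L-1]$. Thus $\psi=\int_x^L(\varrho-\rho_s)\,dz$ satisfies (4.11) with $\varepsilon=(M-1)\delta_L$.

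By (4.16) and (4.17), $\operatorname{osc}\psi\le C(1+\ln M)$. We choose $M_0$ so that this is at most $\theta_1M/2$ for $M>M_0$. The upper-bound criterion therefore holds with $\tau=1/\delta_L$. ◁

**Proof of Theorem 3.2:** Well-posedness is Proposition 4.1. Since (2.4) holds in closed loop, it suffices to show that $d$ is halved in time $CL$ when $w=0$ and $b\equiv b_s$.

*Step 1: a function of one variable.* Let $x_*=L+\xi_{\delta_L}$. By (4.16), $x_*\asymp L-x_*\asymp L$. By (4.14), there is $C_1$ such that $v_s-r_s\ge c$ on $[0,x_*-C_1]$ and $r_s-v_s\ge c$ on $[x_*+C_1,L]$. For $\ell\ge1$, define $h$ by

$$h'(x)=\begin{cases}\min\big(x/\ell,\,1,\,e^{-\Lambda(x-x_*+C_1)}\big),&x<x_*,\\[2pt]-\min\big((L-x)/\ell,\,1,\,e^{\Lambda(x-x_*-C_1-1)}\big),&x>x_*.\end{cases}$$

For $|x-x_*|\ge C_1$ we have $\mathcal Ih\le h'+1/\ell$. For $|x-x_*|<C_1$ we use (4.13), as in case (i). Together these give $\mathcal Lh\le-c|h'|+C/\ell$, with $c,C$ independent of $\ell$. We can therefore fix $\ell$ and $c_2>0$ such that

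$$\mathcal Lh\le c_2/4\ \text{ on }[0,L],\qquad\mathcal Lh\le-c_2\ \text{ on }[\ell,L-\ell].$$

*Step 2: a function of two variables.* Let $\varphi(0)=0$, with $\varphi'=Ae^{-\Lambda x}$ on $(0,\ell)$ and $\varphi'=0$ beyond. By (4.13), a large $A$ gives $\mathcal L\varphi\le-c_2$ on $(0,\ell)$, while $\mathcal L\varphi=0$ on $(\ell,L]$.

Let $\chi$ be $0$ on $[0,L-\ell']$, $1$ on $[L-\ell,L]$, and affine in between. Fix $\ell'>\ell$ so large that $\|\varphi\|_\infty\|\mathcal L\chi\|_\infty\le c_2/4$. Set

$$u(x,y)=h(x)+h(y)+\varphi(x)\chi(y).$$

This function has a bounded Lipschitz constant, and $\operatorname{osc}u\le C_3L$.

If $y-x>\ell$, then either one of $x,y$ lies in $[\ell,L-\ell]$, or $x<\ell$ and $y>L-\ell$. In both situations

$$\mathcal L^xu+\mathcal L^yu\le-c_2/4, \tag{4.19}$$

except on the set $\Gamma=\{x=0,\ y>L-\ell'\}$, where the left side is at most some $C_4$.

*Step 3: the feedback term.* Let $M=d(0)>0$, $0<\theta\le\theta_{\ell'}/2$, $\eta=\theta M/(2C_3L)$ and $\psi=\eta u$. Suppose that $t\ge t_{\ell'}$ and $\sigma e(t,x,y)>(1-\theta)M$. Lemma 4.4 gives $y-x>\ell'$.

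If $x=0$, write $e(t,0,L)=e(t,0,y)+e(t,y,L)$. This gives $\sigma e(t,0,L)\ge-\theta M$. On $\Gamma$, Lemma 4.4 improves the bound to $\sigma e(t,0,L)\ge\theta_{\ell'}M/2$.

Since $a-a_s=-\gamma e(t,0,L)/L$, the last term in (4.12) is always at most $2\gamma C_3V(0)\eta$. On $\Gamma$ it is at most $-c\gamma\theta_{\ell'}\eta/\theta$.

Choose $\gamma_0$ so that $2\gamma_0C_3V(0)\le c_2/16$. Given $\gamma\in(0,\gamma_0]$, choose $\theta$ so small that the test densities are admissible, the $O(\eta^2)$ term is at most $c_2\eta/16$, and $c\gamma\theta_{\ell'}/\theta\ge C_4+c_2$. By (4.12) and (4.19), condition (4.11) then holds with $\varepsilon=c_2\eta/8$.

Lemma 4.5 gives $d(t)\le(1-\theta/2)M$ at time $t_{\ell'}+16C_3L/c_2$. A number of repetitions independent of $L$ halves $d$. ◁

## 5. Concluding Remarks

With a monotone look-ahead law and boundary densities that stay below the maximal density, the continuity equation on a bounded road is globally ISS in the logarithmic norm around each positive equilibrium. Under assumption (B), the balance of demand and supply determines whether relaxation takes a time of order $L$, $L^2$ or $e^{\kappa L}$. Feedback of the total load removes the exponential time scale.

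Theorems 2.1 and 2.2 include the constant and the exponential kernel, but Section 3 does not cover kernels with unbounded support. The sharp dependence on $L$ has been obtained for the vehicle-count distance. For the logarithmic norm we have only the lower bound on the gain in case (iii). Non-monotone kernels, the nudging laws of [6] and road networks are not treated.

## References

[1] I. Karafyllis and M. Krstic, "Stability Results for the Continuity Equation", *Systems & Control Letters*, 135, 2020.

[2] S. Blandin and P. Goatin, "Well-Posedness of a Conservation Law with Non-Local Flux Arising in Traffic Flow Modeling", *Numerische Mathematik*, 132, 2016.

[3] A. Keimer, L. Pflug and M. Spinola, "Nonlocal Scalar Conservation Laws on Bounded Domains and Applications in Traffic Flow", *SIAM Journal on Mathematical Analysis*, 50, 2018.

[4] A. Bayen, J.-M. Coron, N. De Nitti, A. Keimer and L. Pflug, "Boundary Controllability and Asymptotic Stabilization of a Nonlocal Traffic Flow Model", *Vietnam Journal of Mathematics*, 49, 2021.

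[5] K. Huang and Q. Du, "Stability of a Nonlocal Traffic Flow Model for Connected Vehicles", arXiv:2007.13915.

[6] I. Karafyllis, D. Theodosis and M. Papageorgiou, "Analysis and Control of a Non-Local PDE Traffic Flow Model", arXiv:2003.02826.

[7] J. Friedrich, S. Göttlich and M. Herty, "Lyapunov Stabilization for Nonlocal Traffic Flow Models", arXiv:2209.05256.

[8] J. Ridder and W. Shen, "Traveling Waves for Nonlocal Models of Traffic Flow", arXiv:1808.03734.

[9] S. Göttlich, M. Herty and G. Weldegiyorgis, "Input-to-State Stability of a Scalar Conservation Law with Nonlocal Velocity", arXiv:2011.03393.

[10] J. Krug, "Boundary-Induced Phase Transitions in Driven Diffusive Systems", *Physical Review Letters*, 67, 1991.

[11] N. Gantert, E. Nestoridi and D. Schmid, "Mixing Times for the Simple Exclusion Process with Open Boundaries", *Annals of Applied Probability*, 33, 2023.

[12] G. Kreiss and H.-O. Kreiss, "Convergence to Steady State of Solutions of Burgers' Equation", *Applied Numerical Mathematics*, 2, 1986.

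[13] G. F. Newell, "A Simplified Theory of Kinematic Waves in Highway Traffic, Part I: General Theory", *Transportation Research Part B*, 27, 1993.

[14] N. Forcadel, C. Imbert and R. Monneau, "Homogenization of Some Particle Systems with Two-Body Interactions and of the Dislocation Dynamics", *Discrete and Continuous Dynamical Systems*, 23, 2009.

[15] B. Andrews and J. Clutterbuck, "Lipschitz Bounds for Solutions of Quasilinear Parabolic Equations in One Space Variable", *Journal of Differential Equations*, 246, 2009.
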